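# An Elementary Proof of the Optimality Conditions for Squared Range-Difference Source Localization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Beck, Stoica, and Li showed that a nonzero squared-range-difference least squares (SRD-LS) estimate solves a linear system whose matrix has at most one negative eigenvalue. We prove this by setting a gradient to zero, completing a square, and reflecting the estimate in a hyperplane through the reference sensor. No multiplier theorem, second-order optimality theory, or min-max principle is used. The original statement is written with the inverse of the matrix, and we identify the two multiplier values for which this inverse does not exist when the data matrix has full column rank. Under the same rank assumption, the argument also yields a known necessary and sufficient optimality condition and an exact solution procedure.**

***Index Terms*—Global optimality conditions, least squares, nonconvex, range-difference measurements, reflection, source localization.**

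## I. Introduction

A source can be located from the differences between its distances to several passive sensors. Squaring the measurement equations and fitting them by least squares gives the SRD-LS problem, in which a quadratic function is minimized over one half of the surface of a double cone. Although the problem is nonconvex, Beck, Stoica, and Li [1] reduced it to a search for one scalar multiplier. The reduction rests on their necessary optimality conditions [1, Theorem 3.1], which are the subject of this paper.

The proof in [1] checks a constraint qualification and then applies three general results: the Karush–Kuhn–Tucker theorem, the second-order necessary conditions for constrained problems [2], and the Courant–Fischer theorem. First- and second-order conditions give the same eigenvalue bound at local minimizers of generalized trust region subproblems [3], [4]. Wu *et al.* [5] sharpened the result of [1] to a necessary and sufficient condition. They did so by extending the multiplier analysis of Moré [6] to accommodate the sign constraint that selects half of the cone.

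In Section II we give a proof that needs none of these results. The multiplier is written down explicitly, and the estimate is compared only with its own mirror images. These are equally far from the reference sensor, so the sign constraint plays no role, and the eigenvalue bound can be read off a principal submatrix. Comparing a minimizer with other points of a sphere is a classical idea from the trust region theory of Gay [7] and Sorensen [8]; see also the proof of [9, Theorem 4.1]. Our contribution is the observation that one spherical section of the cone suffices for the theorem of [1].

Section III, which assumes full column rank as in [1], draws two consequences: the characterization of [5] and a procedure for computing the estimate. It is not needed for the proof of the main theorem.

*Notation:* Boldface letters stand for vectors and matrices, and $(\mathbf x;t)$ is the column vector $\mathbf x$ with the scalar $t$ appended. The norm is Euclidean, and $\mathbf M\succeq\mathbf 0$ means that $\mathbf M$ is positive semidefinite. Eigenvalues are counted with multiplicity. "Optimal" always means globally optimal.

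## II. Necessary Conditions for the SRD-LS Problem

Let the reference sensor be at the origin and the other sensors at $\mathbf a_1,\ldots,\mathbf a_m\in\mathbb R^n$. Given measured range differences $d_i$, put $g_i=d_i^2-\|\mathbf a_i\|^2$. An SRD-LS estimate is a solution of

$$\min_{\mathbf x\in\mathbb R^n}\ F(\mathbf x)\equiv\big\|\mathbf B\,(\mathbf x;\|\mathbf x\|)-\mathbf g\big\|^2 \tag{1}$$

where the $i$th row of $\mathbf B$ is $(-2\mathbf a_i^T,\,-2d_i)$. With $\mathbf y=(\mathbf x;\|\mathbf x\|)$ and $\mathbf C=\operatorname{diag}(1,\ldots,1,-1)$, this becomes

$$\min_{\mathbf y\in S}\ f(\mathbf y)\equiv\|\mathbf B\mathbf y-\mathbf g\|^2,\qquad S=\{\mathbf y\in\mathbb R^{n+1}:\mathbf y^T\mathbf C\mathbf y=0,\ y_{n+1}\ge0\}. \tag{2}$$

We write

$$\mathbf M(\lambda)=\mathbf B^T\mathbf B+\lambda\mathbf C.$$

### A. The Reflection Approach

The following is [1, Theorem 3.1], with an additional conclusion about the leading submatrix. It holds for every $\mathbf B\in\mathbb R^{m\times(n+1)}$ and $\mathbf g\in\mathbb R^m$.

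*Theorem 2.1 (Necessary Optimality Conditions):* Let $\mathbf y$ be an optimal solution of (2). Then either $\mathbf y=\mathbf 0$, or there exists $\lambda\in\mathbb R$ such that

$$\mathbf M(\lambda)\mathbf y=\mathbf B^T\mathbf g,\qquad \mathbf y^T\mathbf C\mathbf y=0 \tag{3}$$

and $\mathbf M(\lambda)$ has at most one negative eigenvalue. In fact, the leading $n\times n$ submatrix of $\mathbf M(\lambda)$ is positive semidefinite. Whenever $\mathbf M(\lambda)$ is nonsingular, (3) gives

$$\mathbf y=(\mathbf B^T\mathbf B+\lambda\mathbf C)^{-1}\mathbf B^T\mathbf g. \tag{4}$$

*Proof:* Let $\mathbf y=(\mathbf x;\|\mathbf x\|)$ with $\mathbf x\ne\mathbf 0$. Write $\mathbf B^T(\mathbf B\mathbf y-\mathbf g)=(\mathbf p;q)$, and set $\lambda=q/\|\mathbf x\|$ and $\mathbf M=\mathbf M(\lambda)$. Since $\mathbf x$ minimizes $F$, the gradient $\nabla F(\mathbf x)=2(\mathbf p+\lambda\mathbf x)$ vanishes. Hence $(\mathbf p;q)=-\lambda\mathbf C\mathbf y$, which gives (3).

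For $\mathbf z\in S$, the relations $\mathbf z^T\mathbf C\mathbf z=0$ and (3) give $f(\mathbf z)=\mathbf z^T\mathbf M\mathbf z-2\mathbf z^T\mathbf M\mathbf y+\|\mathbf g\|^2$, so that

$$f(\mathbf z)-f(\mathbf y)=(\mathbf z-\mathbf y)^T\mathbf M(\mathbf z-\mathbf y). \tag{5}$$

Let $\mathbf v=(\mathbf u;0)$, where $\mathbf u\in\mathbb R^n$ is a unit vector. The mirror image $\mathbf x-2(\mathbf u^T\mathbf x)\mathbf u$ has the same norm as $\mathbf x$. Thus $\mathbf z=\mathbf y-2(\mathbf u^T\mathbf x)\mathbf v$ lies in $S$, and

$$0\le f(\mathbf z)-f(\mathbf y)=4(\mathbf u^T\mathbf x)^2\,\mathbf v^T\mathbf M\mathbf v .$$

Therefore $\mathbf v^T\mathbf M\mathbf v\ge0$ whenever $\mathbf u^T\mathbf x\neq0$. Such $\mathbf u$ are dense in the unit sphere, so the leading $n\times n$ submatrix of $\mathbf M$ is positive semidefinite.

If $\mathbf M$ had two orthogonal eigenvectors with negative eigenvalues, some nonzero combination $\mathbf v$ of them would have $v_{n+1}=0$ and $\mathbf v^T\mathbf M\mathbf v<0$, a contradiction. ■

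Note that (5) holds for any $\mathbf y\in S$ satisfying (3). Such a vector is therefore optimal if $\mathbf M(\lambda)\succeq\mathbf 0$, which is the sufficient condition of [1, Lemma 3.1].

The argument of [1] would also apply to local minimizers. Ours uses the global optimality assumed in the theorem, since a mirror image may be far from $\mathbf x$. This is what removes the need for second-order theory.

### B. The Singular Case

In [1] the conclusion is displayed in the form (4), while the proof there establishes (3) and takes invertibility for granted. The proviso attached to (4) in Theorem 2.1 cannot be dropped, even when $\mathbf B$ has full column rank. A nonzero $\mathbf y$ determines $\lambda$ in (3) uniquely, because $\mathbf C\mathbf y\ne\mathbf 0$, and this $\lambda$ can make $\mathbf M(\lambda)$ singular.

*Example 1:* This is a variant of [5, Examples 1 and 2]. Place four sensors at $(\pm1,0)^T$ and $(0,\pm1)^T$, with all $d_i=1/2$. Then $\mathbf B^T\mathbf B=\operatorname{diag}(8,8,4)$, $\mathbf B^T\mathbf g=(0,0,3)^T$, and

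$$F(\mathbf x)=12\|\mathbf x\|^2-6\|\mathbf x\|+9/4 .$$

The minimizers form the circle $\|\mathbf x\|=1/4$. Equation (3) forces $\lambda=-8$, and $\mathbf M(-8)=\operatorname{diag}(0,0,12)$. ■

*Example 2:* Place three sensors at $(1,0)^T$, $(0,1)^T$, and $(0,-1)^T$, with $d_1=0$ and $d_2=d_3=1$. Then $\mathbf B^T\mathbf B=\operatorname{diag}(4,8,8)$, $\mathbf B^T\mathbf g=(2,0,0)^T$, and

$$F(\mathbf x)=12x_1^2+16x_2^2-4x_1+1 .$$

The only minimizer is $(1/6,0)^T$. Equation (3) forces $\lambda=8$, and $\mathbf M(8)=\operatorname{diag}(12,16,0)$. ■

## III. Exact Solution of the SRD-LS Problem

Throughout this section, $\mathbf B$ has full column rank.

### A. The Range of the Multiplier

We locate the multiplier by applying Theorem 2.1 in coordinates in which $\mathbf B^T\mathbf B$ is diagonal.

*Lemma 3.1:* There exists a nonsingular matrix $\mathbf P$ that maps $S$ onto $S$ and satisfies

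$$\mathbf P^T\mathbf C\mathbf P=\mathbf C,\qquad \mathbf P^T\mathbf B^T\mathbf B\mathbf P=\operatorname{diag}(\gamma_1,\ldots,\gamma_n,\gamma_0) \tag{6}$$

with $0<\gamma_1\le\cdots\le\gamma_n$ and $\gamma_0>0$.

*Proof:* The positive definite matrix $\mathbf B^T\mathbf B$ and the symmetric matrix $\mathbf C$ can be diagonalized by a common congruence. Congruence preserves inertia, so rescaling and reordering the columns of the congruence matrix gives (6).

From $\mathbf P^{-1}=\mathbf C\mathbf P^T\mathbf C$ we get $\mathbf P\mathbf C\mathbf P^T=\mathbf C$. The last row $(\mathbf r^T,s)$ of $\mathbf P$ therefore satisfies $s^2=\|\mathbf r\|^2+1$. Replacing $\mathbf P$ by $-\mathbf P$ if necessary, we may assume that $s>\|\mathbf r\|$. By (6), $\mathbf P$ maps the double cone $\{(\mathbf w;t):\|\mathbf w\|=|t|\}$ onto itself. On this cone, the new last component $\mathbf r^T\mathbf w+st$ has the same sign as $t$. Hence $\mathbf P$ maps $S$ onto $S$. ■

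It follows that

$$\mathbf P^T\mathbf M(\lambda)\mathbf P=\operatorname{diag}(\gamma_1+\lambda,\ldots,\gamma_n+\lambda,\ \gamma_0-\lambda). \tag{7}$$

The equivalence in the next result is due to Wu *et al.* [5, Theorem 1 and Lemma 2], who use the opposite sign for $\lambda$ and do not require full column rank.

*Theorem 3.1 (Necessary and Sufficient Optimality Conditions):* Suppose that $\mathbf B$ has full column rank. A nonzero $\mathbf y\in S$ is optimal for (2) if and only if (3) holds for some $\lambda\ge-\gamma_1$. For this $\lambda$, formula (4) is valid exactly when $\lambda\notin\{-\gamma_1,\gamma_0\}$.

*Proof:* If $\mathbf y$ is optimal, then $\mathbf P^{-1}\mathbf y$ is a nonzero optimal solution of (2) with $\mathbf B$ replaced by $\mathbf B\mathbf P$. Theorem 2.1 gives a $\lambda$ for which $\mathbf P^T\mathbf M(\lambda)\mathbf y=\mathbf P^T\mathbf B^T\mathbf g$ and the leading $n\times n$ submatrix of (7) is positive semidefinite. Thus (3) holds and $\lambda\ge-\gamma_1$.

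Conversely, let $\mathbf y=(\mathbf x;\|\mathbf x\|)$ satisfy (3) with $\lambda\ge-\gamma_1$; here $\mathbf y$ may also be zero. For $\mathbf z=(\mathbf x';\|\mathbf x'\|)$ and $\mathbf v=\mathbf z-\mathbf y$ we have

$$\mathbf v^T\mathbf C\mathbf v=2(\|\mathbf x\|\|\mathbf x'\|-\mathbf x^T\mathbf x')\ge0 .$$

Since $\mathbf M(-\gamma_1)\succeq\mathbf 0$ by (7), identity (5) gives

$$f(\mathbf z)-f(\mathbf y)=\mathbf v^T\mathbf M(-\gamma_1)\mathbf v+(\lambda+\gamma_1)\,\mathbf v^T\mathbf C\mathbf v\ge0 .$$

The last assertion is immediate from (7). ■

The procedure of [1] searches three intervals, which in our notation are $I_0=(\gamma_0,\infty)$, $I_1=(-\gamma_1,\gamma_0)$, and $I_2=(-\gamma_2,-\gamma_1)$. Theorem 3.1 rules out $I_2$, which accounts for its absence from the simulations in [1, Example 4]. Examples 1 and 2 realize the two exceptional values $-\gamma_1$ and $\gamma_0$, respectively.

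### B. Computing the Estimate

For completeness, we turn these conditions into a procedure that includes the singular cases. Computation of the solution is also treated in [1] and [5, Section IV], and we make no priority claim here.

Write $\mathbf P^T\mathbf B^T\mathbf g=(\mathbf c;\beta)$ and $\mathbf y=\mathbf P(\mathbf w;\|\mathbf w\|)$. By (7), condition (3) reads

$$(\gamma_j+\lambda)w_j=c_j\quad(j=1,\ldots,n),\qquad(\gamma_0-\lambda)\|\mathbf w\|=\beta. \tag{8}$$

For $\lambda>-\gamma_1$, define

$$w_j(\lambda)=\frac{c_j}{\gamma_j+\lambda},\qquad\psi(\lambda)=(\gamma_0-\lambda)\|\mathbf w(\lambda)\|$$

and let $L\in[0,\infty]$ be the limit of $\psi(\lambda)$ as $\lambda\downarrow-\gamma_1$. This limit is finite exactly when $c_j=0$ for all $j\in\{1,\ldots,n\}$ with $\gamma_j=\gamma_1$. In that case $\mathbf w(\lambda)$ has a limit $\bar{\mathbf w}$ with $\bar w_1=0$, and $L=(\gamma_0+\gamma_1)\|\bar{\mathbf w}\|$.

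**Procedure Estimate:**

a) If $\beta\le-\|\mathbf c\|$, set $\mathbf w=\mathbf 0$.

b) If $-\|\mathbf c\|<\beta<L$, solve $\psi(\lambda)=\beta$ on $(-\gamma_1,\infty)$, for instance by bisection, and set $\mathbf w=\mathbf w(\lambda)$.

c) If neither case applies, obtain $\mathbf w$ from $\bar{\mathbf w}$ by changing its first component to $\sqrt{\beta^2-L^2}/(\gamma_0+\gamma_1)$.

d) Return the first $n$ components of $\mathbf P(\mathbf w;\|\mathbf w\|)$.

*Lemma 3.2:* If $\mathbf B$ has full column rank, the root in step (b) exists and is unique, and the procedure returns an optimal solution of (1).

*Proof:* In case (a), every $\mathbf z=\mathbf P(\mathbf w';\|\mathbf w'\|)\in S$ satisfies

$$f(\mathbf z)-f(\mathbf 0)=\|\mathbf B\mathbf z\|^2-2(\mathbf c^T\mathbf w'+\beta\|\mathbf w'\|)\ge0 .$$

In case (b) we have $\mathbf c\ne\mathbf 0$, since $\mathbf c=\mathbf 0$ implies $L=0$. On $(-\gamma_1,\infty)$, each ratio $\rho_j=(\gamma_0-\lambda)/(\gamma_j+\lambda)$ is strictly decreasing, vanishes at $\gamma_0$, and tends to $-1$ as $\lambda\to\infty$. Moreover, $\psi=\pm(\sum_jc_j^2\rho_j^2)^{1/2}$, with the plus sign to the left of $\gamma_0$ and the minus sign to the right. Thus $\psi$ decreases continuously and strictly from $L$ to $-\|\mathbf c\|$, and takes the value $\beta$ exactly once. At that point (8) holds.

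In case (c), $0\le L\le\beta$ and $\|\mathbf w\|=\beta/(\gamma_0+\gamma_1)$, so (8) holds with $\lambda=-\gamma_1$. In both (b) and (c), optimality follows from the converse part of the proof of Theorem 3.1. ■

*Examples 1 and 2 (Cont'd):* We may take $\mathbf P=\mathbf I$ in both. In Example 1, step (c) gives $(1/4,0)^T$. In Example 2, step (b) gives $\lambda=8$ and the estimate $(1/6,0)^T$. ■

## IV. Conclusion

The necessary optimality conditions of Beck, Stoica, and Li follow from two facts about a nonzero SRD-LS estimate: the gradient of the criterion vanishes there, and none of its mirror images fits the data better. When the data matrix has full column rank, the same argument in diagonal coordinates gives the exact range of the multiplier and shows precisely when the inverse formula applies.
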